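\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Maximum likelihood is efficient in quantum homodyne tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the sieve maximum likelihood estimator of a density matrix from homodyne data is asymptotically normal and efficient, that its likelihood ratios obey Wilks' theorem, and that the posterior for a flat prior obeys the Bernstein--von Mises theorem. This holds for every matrix element when the detector efficiency exceeds $1/2$, at every state which has tails of Gaussian type and carries some Gaussian noise, however little. At the same states, every matrix element has zero information when the efficiency is at most $1/2$.
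\end{abstract}

\section{Introduction}

The state of a mode of light is an infinite positive matrix $\rho$ of trace one. In homodyne tomography one measures randomly chosen quadratures on $n$ copies of the state, with detectors of efficiency $\eta$, and tries to recover $\rho$. Two methods are in common use. One averages known functions of the data, the pattern functions, and gets unbiased estimators of the matrix elements. The other maximizes the likelihood over density matrices of some finite size $N$ \cite{BDPS,Lvovsky}.

Gill and Gu\c{t}\u{a} \cite{GG} put both methods before statisticians and proved consistency theorems for them. They pointed out that the pattern functions had not been selected by any criterion of optimality. They asked whether maximum likelihood does better, and whether $\eta=1/2$ separates two regimes. Above all they asked for a valid way to attach a measure of accuracy to the estimate.

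Later work has mainly concerned rates of convergence: for the density matrix \cite{AGG,ABM,AMP}, for the Wigner function \cite{GA,BGA}, for model selection \cite{Kahn} and for posterior distributions \cite{NB}. In particular, consistent estimation is possible for every $\eta>0$ \cite{ABM}. D'Ariano and Paris \cite{DP} showed that the variance of a pattern function can be reduced by adding ``null functions'', whose mean vanishes in every state with finite moments. The belief that maximum likelihood is optimal rests on simulations and on the parametric Cram\'er--Rao bound \cite{DMS}. We know of no limit distribution for it in the infinite dimensional model.

We obtain one here. Let $\theta(\rho)$ be the real or imaginary part of a matrix element, let $\eta>1/2$, and let $\hat\rho$ be the maximum likelihood estimator. We identify the information bound $V$ and prove in Theorem \ref{th.main} that
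\[
\sqrt n\,\bigl(\theta(\hat\rho)-\theta(\rho)\bigr)\ \longrightarrow\ N(0,V)\qquad\text{in distribution.}
\]
Likelihood ratio intervals and Bayesian credible intervals both agree to first order with $\theta(\hat\rho)\pm z\sqrt{V/n}$, so they have the right coverage and the efficient length. The cutoff $N$ may be chosen from the data in any way, provided it is large compared with $\log n$ and below a fixed power of $\log n$. The states covered are dense in the set of all states. They include number states, Schr\"odinger cats and photon-subtracted squeezed states, after arbitrary losses and an arbitrarily small amount of thermal noise.

For such states this also settles the comparison of the two methods. Both estimate a matrix element at rate $n^{-1/2}$. For the photon distribution of a phase invariant state they are asymptotically equivalent, while for displaced thermal states the variance of maximum likelihood can be smaller by a factor exponential in the energy. Finally, $\eta=1/2$ is a transition point at each one of these states: at or below it the information bound is infinite.

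The difficulty lies in positivity. A cutoff large enough to make the truncation bias negligible leaves the truncated state with eigenvalues far below $n^{-1/2}$. Statistically the true parameter is then on the boundary, where normal and chi-square limits fail already in fixed dimension \cite{SBK}. We therefore move only along curves $\tau\mapsto S\tau S^*/\Tr(S\tau S^*)$, which never leave the set of states. This requires approximating the efficient influence function by the scores of such curves, at a definite rate. That function is known only implicitly, as a projection along an infinite dimensional space of null functions. Our main observation is that certain Ornstein--Uhlenbeck operators preserve this space. They show first that the projection is smooth, and then, by analytic continuation in time, that it can be approximated fast enough.

The statistical scheme, that of approximately least favourable submodels, comes from Shen \cite{Shen}, Murphy and van der Vaart \cite{MV}, and Castillo and Rousseau \cite{CR}. The use of analyticity to run a semigroup backwards is due to Krein and Prozorovskaya \cite{KP}, and we take operator brackets from \cite{GG}. Efficiency in classical tomography of a bounded region is studied in \cite{BR,MNP}. The quantum semiparametric bounds of \cite{TAD} concern the different problem in which the measurement is free to be chosen.

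Section 2 describes the model and the class of states. Section 3 treats the information bound and the threshold. Section 4 contains the limit theorems and ends with some remarks on what is not proved.

\section{Quantum states and homodyne data}

Let $\psi_0,\psi_1,\dots$ be the Hermite basis of $L^2(\R)$, let $\bN\psi_k=k\psi_k$, and let $\Pi_N$ be the projection on the span of $\psi_0,\dots,\psi_{N-1}$. Write $\bR=(\mathbf Q,\mathbf P)$ for position and momentum, so that the vacuum has covariance matrix $\frac12 I$. The unitary $\bD_z$ displaces $\bR$ by $z\in\R^2$. Trace and Hilbert--Schmidt norms are written $\|\cdot\|_1$ and $\|\cdot\|_2$.

An observation is a pair $(X,\Phi)$ with $\Phi$ uniform on $[0,\pi]$. Given $\Phi=\phi$, and after division by $\sqrt\eta$, the result $X$ is the quadrature $u_\phi\cdot\bR$, $u_\phi=(\cos\phi,\sin\phi)$, plus independent centred Gaussian noise of variance
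\[
\kappa=(1-\eta)/(2\eta).
\]
The efficiency $\eta\in(0,1]$ is known, and $\eta>\frac12$ means $\kappa<\frac12$. In the state $\tau$ the pair has density $p_\tau$ with respect to $dx\,d\phi/\pi$. Integrals with no variable shown refer to this measure.

The map $\tau\mapsto p_\tau$ extends to a positive linear map on trace class operators. For Hilbert--Schmidt operators $S,T$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq.cs}
|p_{ST^*}|^2\le p_{SS^*}\,p_{TT^*}.
\end{equation}
The functions $p_{|\psi_j\rangle\langle\psi_k|}$ are uniformly bounded, and their absolute moments of any fixed order grow polynomially in $j+k$. Mehler's formula gives
\begin{equation}\label{eq.mehler}
p_{\Pi_N}(x,\phi)\le C^Ne^{-cx^2}.
\end{equation}
Throughout, $c$ and $C$ are positive constants which may change from line to line, and may depend on the true state, on $\eta$ and on the functional being estimated.

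We need one fact from phase space analysis \cite{Werner}.
\begin{itemize}
\item[(W)] For states $\tau,\tau'$, the function $z\mapsto\Tr(\tau\bD_z\tau'\bD_z^*)/2\pi$ is a probability density on $\R^2$. Under it, $\xi\cdot z$ is distributed as the difference of independent measurements of $\xi\cdot\bR$ in $\tau$ and in $\tau'$.
\end{itemize}

\begin{definition}
A state $\rho$ is \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] $\rho=\mathbb E\,\bD_Z\rho'\bD_Z^*$ for some state $\rho'$ and $Z\sim N(0,bI)$ with $b>0$.
\item[(R2)] $\log\Tr(\rho e^{\xi\cdot\bR})=\frac12\xi^T\Sigma\xi+o(|\xi|^2)$ as $|\xi|\to\infty$ in $\R^2$, for some symmetric matrix $\Sigma$.
\end{itemize}
\end{definition}

All mixed Gaussian states are regular. For further examples take a finite mixture of finite superpositions of displaced number states, send it through any Gaussian channel, and add noise as in (R1). Then $\Tr(\rho e^{\xi\cdot\bR})=\Psi(\xi)e^{\xi^T\Sigma\xi/2}$ with $\Psi$ entire of exponential type, which gives the upper bound in (R2). Suppose that $\log\Psi(\xi_j)\le-\epsilon|\xi_j|^2$ with $|\xi_j|\to\infty$. The subharmonic functions $t\mapsto|\xi_j|^{-2}\log|\Psi(t\xi_j)|$ vanish at $0$ and are at most $o(1)$ on $|t|\le2$. By convexity of cumulant generating functions they are equicontinuous on $[0,2]$, hence below $-\epsilon/2$ on a fixed interval. This contradicts the two-constants theorem \cite{Ransford}. So these states are regular, and in particular regular states are dense in trace norm.

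From now on the true state $\rho$ is regular. Since $\Sigma'=\Sigma-bI$ is the matrix in (R2) for $\rho'$, it is positive semidefinite. Put
\[
\omega=\omega(\phi)=u_\phi\big/\bigl(u_\phi^T(\Sigma+\kappa I)u_\phi\bigr)^{1/2},
\]
and \emph{replace $X$ by $|\omega(\Phi)|X$}. This change of units serves only in the proofs. It affects neither likelihood ratios nor the properties listed above. We write $w=p_\rho$ in the new units, $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(w)$, and $\partial$ or a prime for the derivative in $x$.

\begin{lemma}\label{lem.tails}
Let $r=we^{x^2/2}$. Uniformly in $\phi$, the function $\log r$ is locally bounded and is $o(x^2)$ at infinity. For all $j\ge1$ and $\epsilon>0$,
\begin{equation}\label{eq.r}
|\partial^jr|\le(\epsilon|x|^j+C_{j,\epsilon})\,r .
\end{equation}
Consequently $\partial^jw/w$ is locally bounded and equals $(-x)^j+o(|x|^j)$.
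\end{lemma}

\begin{proof}
Given $\phi$, the observation is $U$ plus independent Gaussian noise of variance $\beta=(b+\kappa)|\omega|^2$, where $\log\mathbb Ee^{tU}=\frac12(1-\beta)t^2+o(t^2)$ uniformly in $\phi$. As $\beta$ is bounded away from zero and $U$ is uniformly tight, $\log r$ is locally bounded. Let $\mathbb E_x$ refer to the law of $U$ tilted by $e^{xU}$, and put $Y=U-(1-\beta)x$. Completing the square,
\[
w(x,\phi)=e^{-x^2/2+o(x^2)}\,\mathbb E_xe^{-Y^2/2\beta}.
\]
By Chernoff's bound, $Y/x\to0$ in probability under the tilted law. Hence the last expectation is $e^{o(x^2)}$, and $\log r=o(x^2)$.

Since $w$ is a Gaussian mixture, $\log r+Cx^2$ is convex, and $r$ is entire with $|r(x+iy)|\le r(x)e^{Cy^2}$. Comparing the derivative of the convex function with its difference quotients over intervals of length $\delta|x|$, $\delta$ small, gives $|(\log r)'|\le\epsilon|x|+C_\epsilon$, where we may take $C_\epsilon\ge1$. Thus $|r|\le Cr(x)$ on the disc of radius $1/(\epsilon|x|+C_\epsilon)$ around $x$. Cauchy's estimate gives \eqref{eq.r}.
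\end{proof}

Let $\gamma_v$ be the $N(0,v)$ density. The next lemma provides Gaussian states with thinner tails than $\rho$, and says quantitatively that $\rho$ has no kernel.

\begin{lemma}\label{lem.gauss}
There are $a>0$, $v\in(0,1)$ and a centred Gaussian state $\sigma$, with covariance $\Sigma_0=v(\Sigma+\kappa I)-\kappa I$, with the following properties. First, $\Tr(\rho e^{a\bN})<\infty$. Second, put $\sigma_z=\bD_z\sigma\bD_z^*$ and $J_\epsilon=\epsilon(\rho+\epsilon)^{-1}$ for $0<\epsilon<1$. Then, locally uniformly in $z$,
\[
p_{\sigma_z}=\gamma_v(x-z\cdot\omega)\le Cw,\qquad \Tr(\sigma_ze^{a\bN})\le C,\qquad\|J_\epsilon\sigma_z^{1/2}\|_2\le C\epsilon^c .
\]
\end{lemma}

\begin{proof}
Take the vacuum for $\tau'$ in (W). Under the resulting density, with $\xi\sim N(0,tI)$ and $0<t<1$,
\begin{equation}\label{eq.husimi}
\sum_k\tau_{kk}(1-t)^{-k-1}=\mathbb E\,e^{t|z|^2/2}=\mathbb E\bigl[e^{|\xi|^2/4}\Tr(\tau e^{\xi\cdot\bR})\bigr].
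\end{equation}
For small $t$ this gives both exponential moment bounds. It also shows that $\det\Sigma'\ge\frac14$. Otherwise we could squeeze $\rho'$ so that $\Sigma'<\frac12I$, and the right side of \eqref{eq.husimi} would stay bounded as $t\uparrow1$. For $v$ near $1$ we have $\Sigma_0\ge\Sigma'$, so $\Sigma_0$ is the covariance of a Gaussian state. The bound on $p_{\sigma_z}$ follows from Lemma \ref{lem.tails}, because $v<1$.

Let $S=\int_{|y|\le R}\bD_y\rho'\bD_y^*\,dy/2\pi$. By (W) we have $0\le S\le\one$ and $\Tr\sigma_z(\one-S)\le Ce^{-cR^2}$. By (R1), $S\le be^{R^2/2b}\rho$. Since $J_\epsilon\rho J_\epsilon\le\epsilon$,
\[
\|J_\epsilon\sigma_z^{1/2}\|_2\le\|J_\epsilon S\|_{\rm op}+\|(\one-S)\sigma_z^{1/2}\|_2\le(be^{R^2/2b}\epsilon)^{1/2}+Ce^{-cR^2}.
\]
Take $R^2=b\log(1/\epsilon)$.
\end{proof}

We can now specify the directions in which the state will be perturbed. Put
\[
\cL=\{L:\ p_{LL^*}\le w,\ \ \Tr(e^{a\bN}LL^*)\le1\},\qquad s_L=p_{L\rho+\rho L^*}/w .
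\]
By \eqref{eq.cs}, $\cL$ is a symmetric convex set of Hilbert--Schmidt operators, and $|s_L|\le2K$ for $L\in K\cL$. For such $L$ the curve
\begin{equation}\label{eq.curve}
t\longmapsto(\one+tL)\rho(\one+tL)^*\big/\Tr\bigl[(\one+tL)\rho(\one+tL)^*\bigr]
\end{equation}
has density proportional to $w(1+ts_L+O(t^2))$. It is thus differentiable in quadratic mean, with score $s_L-\int s_Lw$.

The operator $L=\frac12\sigma_z(\rho+\epsilon)^{-1}$ satisfies $LL^*\le\epsilon^{-2}\sigma_z$ and $L\rho+\rho L^*=\sigma_z-\frac12(\sigma_zJ_\epsilon+J_\epsilon\sigma_z)$. Hence \eqref{eq.cs} and Lemma \ref{lem.gauss} give, locally uniformly in $z$,
\begin{equation}\label{eq.Lz}
L\in(C/\epsilon)\cL,\qquad\|s_L-p_{\sigma_z}/w\|+\|L\rho+\rho L^*-\sigma_z\|_1\le C\epsilon^c .
\end{equation}

\section{Efficient pattern functions}

By a \emph{pattern function} we mean a real measurable $f(x,\phi)$ which is smooth in $x$ and such that each $\partial^jf$, $j\ge0$, is bounded by a polynomial in $x$. It defines the functional $\theta(\tau)=\int fp_\tau$. If $\bA$ is a selfadjoint matrix with finitely many nonzero entries, then $\Tr(\bA e^{-itu_\phi\cdot\bR})$ is $e^{-t^2/4}$ times a polynomial. So for $\eta>\frac12$ the functional $\Tr(\bA\tau)$ has the usual pattern function \cite{DLP}, which in the original units is
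\begin{equation}\label{eq.pattern}
f(x,\phi)=\tfrac12\int_\R|t|\,e^{itx+\kappa t^2/2}\,\Tr(\bA e^{-itu_\phi\cdot\bR})\,dt .
\end{equation}
The same formula covers the fidelity with a coherent state or a cat state. Expectations of polynomials in $\mathbf Q$ and $\mathbf P$ have polynomial pattern functions for every $\eta>0$.

Let $\cE_k\subset L^2(d\phi/\pi)$ be the space of real homogeneous polynomials of degree $k$ in $\omega(\phi)$. Since $\omega$ lies on an ellipse, $\cE_k\subset\cE_{k+2}$. If $\tau$ has finite moments of all orders, then $\int x^kp_\tau\,dx\in\cE_k$. Therefore every element of
\[
\cN_m=\Bigl\{\sum_{k\le m}c_k(\phi)x^k:\ c_k\in L^2(d\phi/\pi),\ c_k\perp\cE_k\Bigr\}
\]
has mean zero under $\tau$. These are the null functions of \cite{DP}, and they do not depend on our change of units. They are orthogonal to each $s_L$, since $2(L\rho+\rho L^*)=(L+\rho)(L+\rho)^*-(L-\rho)(L-\rho)^*$.

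Below, a \emph{polynomial} is a polynomial in $x$ with coefficients in $L^2(d\phi/\pi)$. Because $c\gamma_v\le w\le Ce^{-x^2/4}$, polynomials are dense in $L^2(w)$ and each $\cN_m$ is closed. Any operator in the variable $x$ which maps $x^k$ into the span of $x^k,x^{k-2},\dots$ for all $k$ preserves $\cN_m$.

\begin{definition}
Let $f_0=f-\theta(\rho)$, let $\nu_m$ be the orthogonal projection of $f_0$ on $\cN_m$, and let $\nu=\lim\nu_m$. We put
\[
\tilde f=f_0-\nu,\qquad V=\|\tilde f\|^2 .
\]
\end{definition}

Thus $V$ is the infimum of the variances obtainable by adding null functions to $f$. We shall show that $\tilde f$ is the efficient influence function. The first step is smoothness. Write $\|g\|_{(k)}=\sum_{j\le k}\|\partial^jg\|$. In the next two lemmas, $g$, $g_1$ and $g_2$ are sums of polynomials and pattern functions, so that integration by parts is allowed.

\begin{lemma}\label{lem.smooth}
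For all $j,k$ we have $\|x^jg\|_{(k)}\le C_{j,k}\|g\|_{(j+k)}$. Moreover $\sup_m\|\nu_m\|_{(k)}<\infty$ for every $k$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem.tails}, $-xw'\ge(\frac12x^2-C)w$. Integrating against $|g|^2$,
\[
\tfrac12\|xg\|^2-C\|g\|^2\le\|g\|^2+2\|xg\|\,\|g'\|,
\]
so $\|xg\|\le C\|g\|_{(1)}$. The first assertion follows by iteration.

The operator $B_k=(x-\partial)^k\partial^k$ preserves $\cN_m$, so $\ip{\nu_m}{B_k\nu_m}=\ip{f_0}{B_k\nu_m}$. Integration by parts gives
\[
\ip{g_1}{B_kg_2}=\ip{r^{-1}\partial^k(rg_1)}{\partial^kg_2}.
\]
By Leibniz' rule, \eqref{eq.r} and the first assertion,
\[
\|r^{-1}\partial^k(rg)-\partial^kg\|\le\tfrac12\|\partial^kg\|+C_k\|g\|_{(k-1)} .
\]
Hence $\frac12\|\partial^k\nu_m\|\le C_k(\|f_0\|_{(k)}+\|\nu_m\|_{(k-1)})$. Induction on $k$, starting from $\|\nu_m\|\le\|f_0\|$, finishes the proof.
\end{proof}

Let $e_k$ be the orthonormal Hermite polynomials for $\gamma_v$. Their recurrence relation and Mehler's formula give
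\begin{equation}\label{eq.ek}
|e_k(x)|\le C^k(1+|x|)^k,\qquad\sup_\phi\int e_k^2\,w\,dx\le C^{k+1}.
\end{equation}
A polynomial $g=\sum g_k(\phi)e_k(x)$ satisfies $\sum\|g_k\|_{L^2}^2\le C\|g\|^2$. It is a null function exactly when $g_k\perp\cE_k$ for all $k$. The operator $G=v\partial^2-x\partial$ has $Ge_k=-ke_k$, so $e^{tG}g=\sum e^{-kt}g_ke_k$ is defined for all complex $t$. It is not selfadjoint in $L^2(w)$, but the following is enough.

\begin{lemma}\label{lem.semigroup}
There is $\alpha>0$ such that $\|e^{tG}g\|\le e^{C|t|}\|g\|$ for all polynomials $g$ and $|\arg t|\le\alpha$. Also
\[
\|G^jg\|\le C_j\|g\|_{(2j)},\qquad|\ip{g_1}{G^jg_2}|\le C_j\|g_1\|_{(2j)}\|g_2\| .
\]
\end{lemma}

\begin{proof}
For complex $g$ we have $\ip g{Gg}=-v\|g'\|^2-\int\bar gg'(vw'+xw)$. The real part of the last term, with its sign, is $\frac12\int|g|^2(vw''+xw'+w)$. By Lemma \ref{lem.tails} and $v<1$ the bracket is at most $(C-cx^2)w$. With $\mathcal D=\|g'\|^2+\|xg\|^2$ we get
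\[
\operatorname{Re}\ip g{Gg}\le-c\mathcal D+C\|g\|^2,\qquad|\operatorname{Im}\ip g{Gg}|\le C\mathcal D+C\|g\|^2 .
\]
So $\operatorname{Re}(e^{i\vartheta}\ip g{Gg})\le C\|g\|^2$ for small $|\vartheta|$, and Gronwall's inequality along rays gives the first claim. The formal adjoint of $G^j$ maps $g$ to a combination of terms $x^i(\partial^kw/w)\partial^lg$ with $i+k+l\le2j$. The other two claims now follow from Lemmas \ref{lem.tails} and \ref{lem.smooth}.
\end{proof}

\begin{lemma}\label{lem.extrap}
Fix $t_0\ge2$. Let $F$ be entire, with $|F|\le C_0$ on the sector $\{|\arg t|\le\alpha,\ |t|\le t_0+2\}$ and $|F^{(j)}|\le C_j$ on $[0,1]$ for all $j$. If $|F|\le C_0e^{-\lambda}$ on $[t_0,t_0+1]$, with $\lambda\ge1$, then $|F(0)|\le C_A\lambda^{-A}$ for every $A$. The constant depends only on $A$, $\alpha$, $t_0$ and the $C_j$.
\end{lemma}

\begin{proof}
Slit the sector along $[t_0,t_0+1]$. By Harnack's inequality along a chain of $O(1+\log(1/t))$ discs, the harmonic measure of the slit at $t\in(0,1]$ is at least $ct^\mu$ for some $\mu>0$. The two-constants theorem gives $|F(t)|\le C_0\exp(-c\lambda t^\mu)$. Bounding the $j$-th finite difference of $F$, we have for $jt\le1$
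\[
|F(0)|\le2^j\max_{1\le i\le j}|F(it)|+C_jt^j,
\]
where $i$ runs over integers. Take $t=\lambda^{-1/2\mu}/j$ and $j\ge2\mu A$.
\end{proof}

The following approximation result is the basis of all that follows.

\begin{proposition}\label{prop.approx}
Let $A>0$.
\begin{itemize}
\item[(a)] For $m\ge1$ we have $\|\nu-\nu_m\|\le C_Am^{-A}$ and $|\nu_m|\le C^m(1+|x|)^m$.
\item[(b)] For $K\ge3$ there is $L\in K\cL$ with $\|\tilde f-s_L\|\le C_A(\log K)^{-A}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) For $l>m$ let $F(t)=\ip{\nu_l-\nu_m}{e^{tG}\nu_l}$, so that $F(0)=\|\nu_l-\nu_m\|^2$. By Lemmas \ref{lem.smooth} and \ref{lem.semigroup}, $F$ and its derivatives are bounded as in Lemma \ref{lem.extrap}, uniformly in $l$ and $m$. Each term of the Hermite expansion of $\nu_l$ is a null function, and $\nu_l-\nu_m\perp\cN_m$. So only terms with $k>m$ contribute, and by \eqref{eq.ek}
\[
|F(t)|\le\sum_{k>m}e^{-kt}C^{k+1}\le Ce^{-m}\qquad(t\ge t_0)
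\]
for a large constant $t_0$. Apply Lemma \ref{lem.extrap} and let $l\to\infty$.

For the pointwise bound, write $\ip\cdot\cdot_\phi$ for the inner product of $L^2(w(\cdot,\phi)dx)$. For $k\le m$ the function $\phi\mapsto\ip{f_0-\nu_m}{e_k}_\phi$ lies in $\cE_k$ and has $L^2$ norm at most $C^{k+1}$. It is $|\omega|^k$ times a trigonometric polynomial of degree $k$, so its supremum is also at most $C^{k+1}$. Hence $|\ip{\nu_m}{e_k}_\phi|\le C^{k+1}$. If $\nu_m=\sum c_ke_k$, then for almost every $\phi$
\[
c\sum_kc_k(\phi)^2\le\ip{\nu_m}{\nu_m}_\phi\le\sum_{k\le m}|c_k(\phi)|\,C^{k+1}.
\]
Thus $|c_k|\le C^m$, and \eqref{eq.ek} gives the claim.

(b) Let $d$ be the distance from $\tilde f$ to the symmetric convex set $\{s_L:L\in K\cL\}$, and suppose $d>0$. By separation there is a unit vector $g$ with
\[
\ip{\tilde f}g\ge d+K\sup_{L\in\cL}|\ip g{s_L}| .
\]
Replace $g$ by a polynomial within distance $1/K$ of it. Then
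\begin{equation}\label{eq.dual}
\|g\|\le2,\qquad d\le\ip{\tilde f}g+C/K,\qquad\sup_{L\in\cL}|\ip g{s_L}|\le C/K .
\end{equation}
Write $g=\sum g_ke_k$ and consider
\[
H(z)=\int g\,p_{\sigma_z}=\sum_k(v^kk!)^{-1/2}\int_0^\pi g_k\,(z\cdot\omega)^k\,\frac{d\phi}\pi .
\]
By \eqref{eq.Lz} with $\epsilon=K^{-1/2}$ and \eqref{eq.dual}, we have $|H(z)|\le CK^{-c}$ for real $|z|\le1$. For each angle $\vartheta$ the function $\zeta\mapsto H(\zeta u_\vartheta)$ is bounded by $C$ on the complex disc $|\zeta|\le2$. By the two-constants theorem it is bounded by $CK^{-c}$ on $|\zeta|\le1$. Cauchy's estimate gives
\[
\Bigl|\int_0^\pi g_k\,(u_\vartheta\cdot\omega)^k\,\frac{d\phi}\pi\Bigr|\le C\sqrt{k!}\,K^{-c}.
\]
The Fourier coefficients of $\cos^k$ at the frequencies $k,k-2,\dots,-k$ are at least $2^{-k}$. So any $c_k\in\cE_k$ is a superposition of the functions $(u_\vartheta\cdot\omega)^k$ with weights of total variation at most $C^{k+1}\|c_k\|_{L^2}$. We apply this to $c_k=\ip{\tilde f}{e_k}_\phi$, which lies in $\cE_k$ because $\tilde f\perp\cN_k$, and has norm at most $C^{k+1}$. Together with Cauchy--Schwarz we obtain
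\[
\Bigl|\int_0^\pi g_kc_k\,\frac{d\phi}\pi\Bigr|\le C^{k+1}\min\bigl(1,\sqrt{k!}\,K^{-c}\bigr).
\]
Now let $F(t)=\ip{\tilde f}{e^{tG}g}=\sum_ke^{-kt}\int g_kc_k\,d\phi/\pi$. Splitting the sum at $\lambda=\sqrt{\log K}$ shows that $|F(t)|\le Ce^{-\lambda}$ for $t\ge t_0$, with $t_0$ a large constant. Lemma \ref{lem.semigroup} bounds $F$ on the sector. Its last inequality, applied to $g_1=f_0-\nu_m$ with $m\to\infty$, bounds all derivatives of $F$, by Lemma \ref{lem.smooth}. Lemma \ref{lem.extrap} now bounds $F(0)=\ip{\tilde f}g$ by any negative power of $\log K$, and \eqref{eq.dual} finishes the proof.
\end{proof}

\begin{theorem}\label{th.info}
Let $\rho$ be regular, and let $\bA\ne0$ be a selfadjoint matrix with finitely many nonzero entries.
\begin{itemize}
\item[(i)] For any $\eta$ and any pattern function, $\tilde f$ is the efficient influence function of $\theta$ at $\rho$ for the curves \eqref{eq.curve}. Thus $V$ is the lower bound in the convolution and local asymptotic minimax theorems. If $\eta>\frac12$ and $\theta(\tau)=\Tr(\bA\tau)$, then $0<V<\infty$.
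\item[(ii)] If $\eta\le\frac12$, the information bound for $\Tr(\bA\tau)$ at $\rho$ is infinite. For every $M$ there is a curve \eqref{eq.curve} such that, for large $n$, every estimator errs by more than $M/\sqrt n$ with probability at least $\frac13$, either at $t=0$ or at $t=n^{-1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
The Wigner function of $\bA$ is $e^{-|z|^2}$ times a nonzero polynomial. Convolving with that of $\sigma$,
\begin{equation}\label{eq.Asigma}
\Tr(\bA\sigma_z)=q(z)\exp\bigl(-\tfrac12z^T(\Sigma_0+\tfrac12I)^{-1}z\bigr)
\end{equation}
for a polynomial $q\ne0$.

(i) The derivative of $\theta$ along \eqref{eq.curve} is $\ip{f_0}{s_L}=\ip{\tilde f}{s_L}$. The scores form a linear space. The function $\tilde f$ has mean zero, and by Proposition \ref{prop.approx} it lies in the closure of that space. So it is the efficient influence function, and \cite[Theorems 25.20 and 25.21]{vdV} apply. If $\tilde f=0$, then $\theta(\sigma_z)=\theta(\rho)$ for all $z$, because $p_{\sigma_z}/w$ is orthogonal to the null functions. This contradicts \eqref{eq.Asigma}.

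(ii) Suppose that the derivative of $\Tr(\bA\tau)$ along \eqref{eq.curve} were bounded by a constant times the norm of the score. By Riesz' theorem there would be $g\in L^2(w)$ with $\Tr\bA(L\rho+\rho L^*)=\ip g{s_L}$ for all $L\in\cL$. Letting $\epsilon\to0$ in \eqref{eq.Lz},
\[
\Tr(\bA\sigma_z)=\int g\,\gamma_v(x-z\cdot\omega).
\]
Both sides are entire in $z$. At $z=iy$ the right side has modulus at most $\int|g|\gamma_v\,e^{(y\cdot\omega)^2/2v}$. Since $\kappa\ge\frac12$,
\[
(y\cdot\omega)^2/v\le y^T(\Sigma_0+\kappa I)^{-1}y\le y^T(\Sigma_0+\tfrac12I)^{-1}y,
\]
and for $y\neq0$ the first inequality is strict for almost every $\phi$. By \eqref{eq.Asigma} and dominated convergence, $q(iy)\to0$ along every ray. Hence $q=0$, a contradiction.

There are therefore curves with derivative $3M$ and arbitrarily small Fisher information. On a suitable one, the laws of the whole sample at $t=0$ and $t=n^{-1/2}$ eventually give every event probabilities within $\frac13$ of each other. This proves the last claim.
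\end{proof}

The average of the pattern function over the sample has variance $(V+\|\nu\|^2)/n$. Here are two extreme cases.

\begin{proposition}\label{prop.compare}
Let $\eta>\frac12$ and let $f$ be given by \eqref{eq.pattern}.
\begin{itemize}
\item[(i)] If $\rho$ and $\bA$ are diagonal, then $\tilde f=f_0$.
\item[(ii)] Let $\rho$ be a thermal state of mean photon number $\bar m>0$, displaced by the complex amplitude $\zeta_0$, and let $\theta(\tau)=\tau_{00}$. Put $u=1/(1+\bar m)$, $y=u(2\bar m+1/\eta)$ and $\Delta=1-y^2t(1-t)$. Then
\[
V=u^2\int_0^1\frac{\partial}{\partial y}\Bigl[\frac y\Delta\exp\Bigl(-\frac{u(2-y)|\zeta_0|^2}\Delta\Bigr)\Bigr]dt-\theta(\rho)^2 .
\]
For large $|\zeta_0|$, with constants independent of $\zeta_0$, we have $V\le C|\zeta_0|^2e^{-u^2(2-1/\eta)|\zeta_0|^2}$, whereas $\operatorname{Var}f\ge c/|\zeta_0|$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Here $f$ and $w$ are even in $x$ and free of $\phi$. So $\int f_0x^kw\,dx$ is constant, vanishes for odd $k$, and lies in $\cE_k$.

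(ii) The substitution $x\mapsto x-z\cdot\omega$ preserves $\cN_m$. We may thus centre $w$, which then is the standard normal density. Expand $\tilde f$ in its orthonormal Hermite polynomials. The coefficients $c_k$ lie in $\cE_k$, and
\[
\theta(\bD_z\rho\bD_z^*)=\theta(\rho)+\sum_{k\ge1}(k!)^{-1/2}\int_0^\pi c_k\,(z\cdot\omega)^k\,\frac{d\phi}\pi .
\]
With $\zeta=(z_1+iz_2)/\sqrt2$, the left side is $ue^{-u|\zeta_0+\zeta|^2}=\sum g_{jl}\zeta^j\bar\zeta^l$, and $z\cdot\omega=(u/y)^{1/2}(\zeta e^{-i\phi}+\bar\zeta e^{i\phi})$. Comparing coefficients and using Parseval's identity,
\[
V+\theta(\rho)^2=\sum_{j,l}|g_{jl}|^2\,(y/u)^{j+l}\,\frac{(j!\,l!)^2}{(j+l)!}.
\]
Insert $j!\,l!/(j+l)!=(j+l+1)\int_0^1t^j(1-t)^ldt$. We may take $\zeta_0$ real. The formula then follows from the Gaussian identity
\[
\sum j!\,l!\,d_{jl}^2=\frac1{1-a_3^2}\exp\frac{a_1^2+a_2^2+2a_1a_2a_3}{1-a_3^2}\qquad(|a_3|<1)
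\]
for the Taylor coefficients $d_{jl}$ of $\exp(a_1\zeta+a_2\zeta'+a_3\zeta\zeta')$. As $y<2$, we have $c\le\Delta\le1$, which gives the bound on $V$. Finally $f$ is positive near $x=0$, a fixed neighbourhood of $0$ has probability at least $c/|\zeta_0|$, and $\theta(\rho)$ is exponentially small.
\end{proof}

\section{Sieve maximum likelihood and confidence intervals}

Let $\cQ_N$ be the set of states supported on the range of $\Pi_N$. Given $n$ independent observations from $\rho$, put
\[
q_i(\tau)=\frac{p_\tau}w(X_i,\Phi_i),\qquad\ell(\tau)=\sum_{i=1}^n\log q_i(\tau).
\]
Let $\hat\rho$ be any maximizer of $\ell$ over $\cQ_N$, and $\hat\theta=\theta(\hat\rho)$. The likelihood ratio statistic for the value $\vartheta$ is
\[
\mathrm{LR}(\vartheta)=2\ell(\hat\rho)-2\sup\{\ell(\tau):\tau\in\cQ_N,\ \theta(\tau)=\vartheta\}.
\]
The \emph{posterior} is the probability measure on $\cQ_N$ with Lebesgue density proportional to $e^{\ell}$. None of these objects depends on the normalization by $w$. Fix a constant $B>1$ and integers $N_-\le N_+$, depending on $n$, with
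\[
N_-/\log n\to\infty,\qquad N_+\le(\log n)^B .
\]

\begin{theorem}\label{th.main}
Let $\rho$ be regular, let $0<\eta\le1$, and let $\theta$ be given by a pattern function with $V>0$. For $\eta>\frac12$ this includes $\Tr(\bA\tau)$ for every nonzero finite selfadjoint matrix $\bA$. The following hold uniformly in $N_-\le N\le N_+$, and hence for any data dependent $N$ in this range.
\begin{itemize}
\item[(i)] \emph{Efficiency.} We have
\[
\sqrt n\,(\hat\theta-\theta(\rho))=\frac1{\sqrt n}\sum_{i=1}^n\tilde f(X_i,\Phi_i)+o_{\mathbb P}(1),
\]
which converges in distribution to $N(0,V)$.
\item[(ii)] \emph{Wilks' theorem.} $\mathrm{LR}(\theta(\rho))$ converges in distribution to $\chi^2_1$. For $z>0$ the set $\{\vartheta:\mathrm{LR}(\vartheta)\le z^2\}$ is an interval with endpoints $\hat\theta\pm z\sqrt{V/n}+o_{\mathbb P}(n^{-1/2})$.
\item[(iii)] \emph{Bernstein--von Mises theorem.} The Kolmogorov distance between the posterior law of $\sqrt n(\theta(\tau)-\hat\theta)$ and $N(0,V)$ tends to zero in probability.
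\end{itemize}
\end{theorem}

By the linear expansion in (i), any finite set of matrix elements is jointly asymptotically normal and efficient.

The proof needs three preparations. The first is a quantitative form of the Scheff\'e argument of \cite{GG}. Let $h(\tau)^2=\int(\sqrt{p_\tau}-\sqrt w)^2$.

\begin{lemma}\label{lem.holder}
For every state $\tau$ we have $\|\tau-\rho\|_1\le Ch(\tau)^c$.
\end{lemma}

\begin{proof}
Put $h=h(\tau)$, which we may assume small. Let $\chi(\xi)=\Tr(\tau-\rho)e^{i\xi\cdot\bR}$ and $\chi_{jl}(\xi)=\ip{\psi_l}{e^{i\xi\cdot\bR}\psi_j}$. By Plancherel's formula, $(\tau-\rho)_{jl}=\int\chi\bar\chi_{jl}\,d\xi/2\pi$ and $\int|\chi|^2d\xi\le C$. We have $|\chi(tu_\phi)|\le e^{\kappa t^2/2}\int|p_\tau-w|\,dx$ and $|\chi_{jl}|\le1$. By (W) and \eqref{eq.mehler}, $\int_{|\xi|>R}|\chi_{jl}|^2d\xi\le C^ke^{-cR^2}$ for $j,l<k$. Hence
\[
|(\tau-\rho)_{jl}|\le Ce^{CR^2}h+C^ke^{-cR^2}\qquad(j,l<k).
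\]
Take $R^2$ a small multiple of $\log(1/h)$, and $k$ a still smaller multiple. Then $\|\Pi_k(\tau-\rho)\Pi_k\|_1\le Ch^c$ and $\Tr\rho(\one-\Pi_k)\le Ch^c$. Both states have trace one, so $\Tr\tau(\one-\Pi_k)\le Ch^c$ as well. Conclude with the inequality $\|\tau-\Pi_k\tau\Pi_k\|_1\le2(\Tr\tau(\one-\Pi_k))^{1/2}$ and its counterpart for $\rho$.
\end{proof}

From now on $n$ is large, and
\[
\Gamma=(\log n)^{2B+2},\qquad K=e^{\sqrt{\log n}},\qquad\cB=\{x^2\le40\log n\}.
\]
By Lemma \ref{lem.tails}, $w\ge n^{-21}$ on $\cB$ and $\int_{\cB^c}w\le n^{-19}$. Choose $L\in K\cL$ such that $s=s_L$ comes within $1/K$ of minimizing $\|s-\tilde f\|$. By Proposition \ref{prop.approx},
\begin{equation}\label{eq.s}
|s|\le2K,\qquad\|s-\tilde f\|=O((\log n)^{-A})\quad\text{for every }A.
\end{equation}
Let $\rho_n$ be $\Pi_{N_-}\rho\Pi_{N_-}$ divided by its trace. Since $|\rho_{jk}|\le Ce^{-a(j+k)/2}$, both $\sup|p_{\rho_n}-w|$ and $|\theta(\rho_n)-\theta(\rho)|$ are $O(e^{-cN_-})$, which is smaller than any power of $n$.

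A subscript $i$ will denote evaluation at the $i$-th observation. Put
\[
W=n^{-1/2}\sum\tilde f_i,\qquad Z(\tau)=\sqrt n\,(\theta(\tau)-\theta(\rho)),\qquad g_\tau=2\,\frac{p_\tau-w}{p_\tau+w}\,1_\cB .
\]
Let $\mathcal V$ be the linear span of $s1_\cB$ and the functions $1_\cB p_\tau/w$, $\tau\in\cQ_{N_+}$.

\begin{lemma}\label{lem.event}
With probability tending to one, all of the following hold.
\begin{itemize}
\item[(a)] All observations lie in $\cB$, $|\ell(\rho_n)|\le1$, and $\frac12\le q_i(\rho_n)\le2$ for all $i$.
\item[(b)] $\ell(\tau)\le\Gamma-nh(\tau)^2$ for all $\tau\in\cQ_{N_+}$.
\item[(c)] If $\tau\in\cQ_{N_+}$ and $nh(\tau)^2\le4\Gamma$, then $\sum g_{\tau,i}^2\le C\Gamma$ and $|\sum s_ig_{\tau,i}-n\int sg_\tau w|\le CK\Gamma$.
\item[(d)] For all $y\in\mathcal V$ we have $\sum y_i^2\le n\Gamma\|y\|^2$ and $|\sum y_i-n\int yw|\le\sqrt{n\Gamma}\,\|y\|$.
\item[(e)] $n^{-1/2}(\sum s_i-n\int sw)=W+o(1)$ and $n^{-1}\sum s_i^2=V+o(1)$.
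\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is immediate, and (e) follows from \eqref{eq.s} and the law of large numbers. For (d), expand $y$ in an orthonormal basis of $\mathcal V$, and use Cauchy--Schwarz and Markov's inequality. The probability of failure is at most $2(N_+^2+1)/\Gamma$.

For (b) and (c) take a $\delta$-net of $\cQ_{N_+}$ in trace norm, with $\delta=n^{-50}$. Its cardinality has logarithm $O(N_+^2\log n)=o(\Gamma)$. If $\tau'$ is the net point close to $\tau$, then $\tau\le\tau'+\delta\Pi_{N_+}$. The density $\bar p$ of this upper bracket satisfies $\int\sqrt{\bar pw}\le1-\frac12h(\tau')^2+\sqrt{\delta N_+}$. By Markov's inequality,
\[
\mathbb P\Bigl(\sum\log(\bar p/w)_i\ge\tfrac12\Gamma-nh(\tau')^2\Bigr)\le2e^{-\Gamma/4}.
\]
As $|h(\tau)-h(\tau')|\le\sqrt\delta$, a union bound gives (b). Finally $|g_\tau|\le2$, $\|g_\tau\|^2\le8h(\tau)^2$ and $|g_\tau-g_{\tau'}|\le n^{-20}$. So (c) follows from Bernstein's inequality and a union bound.
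\end{proof}

The rest of the argument is deterministic. We work on the event of Lemma \ref{lem.event}, intersected with $\{|W|\le M\}$ for an arbitrary fixed $M$. This suffices because $W$ is tight. Define
\[
\cG_j=\{\tau\in\cQ_{N_+}:\ \ell(\tau)\ge-j\Gamma,\ \ \min_iq_i(\tau)\ge K^{-j}\},\qquad j=2,3 .
\]
With $L_0=\Pi_{N_-}L$ and $S_t=\exp(tL_0/\sqrt n)$, put
\[
\tau_t=S_t\tau S_t^*/\Tr(S_t\tau S_t^*).
\]
For each $N\ge N_-$ the maps $\tau\mapsto\tau_t$ form a one-parameter group of bijections of $\cQ_N$. Along its orbits the likelihood looks like that of a single Gaussian observation.

\begin{proposition}\label{prop.lan}
Uniformly over $\tau\in\cG_3$ and bounded $t$, we have $|Z(\tau)|\le C\sqrt\Gamma$, $\max_i|q_i(\tau_t)/q_i(\tau)-1|=o(1)$, and
\begin{align}
Z(\tau_t)&=Z(\tau)+tV+o(1),\label{eq.Z}\\
\ell(\tau_t)-\ell(\tau)&=t\,(W-Z(\tau))-\tfrac12t^2V+o(1).\label{eq.lan}
\end{align}
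\end{proposition}

\begin{proof}
Write $h=h(\tau)$ and $q_i=q_i(\tau)$. By Lemma \ref{lem.event}(b), $nh^2\le4\Gamma$. By Lemma \ref{lem.holder}, $\|\tau-\rho\|_1\le n^{-c}$. Note that $K$ and $\Gamma$ are $n^{o(1)}$.

\emph{Step 1: the score reproduces the functional.} We claim that
\begin{equation}\label{eq.nobias}
\sqrt n\int s\,(p_\tau-w)=Z(\tau)+o(1).
\end{equation}
Let $m=\lceil\sqrt{\log n}\rceil$ and $\varrho=s-f_0+\nu_m$. As $\nu_m$ has mean zero under both states, the error in \eqref{eq.nobias} is $\sqrt n\int\varrho(p_\tau-w)$. Now
\begin{equation}\label{eq.split}
\Bigl|\int\varrho\,(p_\tau-w)\Bigr|\le2\|\varrho\|\,h+\int|\varrho|\,(\sqrt{p_\tau}-\sqrt w)^2 .
\end{equation}
By \eqref{eq.s} and Proposition \ref{prop.approx}(a), $\|\varrho\|=o(\Gamma^{-1/2})$, so the first term is $o(n^{-1/2})$. The same results give $|\varrho|\le2K+C^m(1+|x|)^m$. This is $n^{o(1)}$ for $|x|\le\Gamma$, so that region contributes $n^{-1+o(1)}$ to the second term. The region $|x|>\Gamma$ contributes $O(1/n)$, since $p_\tau+w\le C^{N_+}e^{-cx^2}$. This proves \eqref{eq.nobias}. Applying \eqref{eq.split} with $s$ in place of $\varrho$ then gives $|Z(\tau)|\le C\sqrt\Gamma$.

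\emph{Step 2: the perturbation.} Let $\epsilon=t/\sqrt n\neq0$. Write $S_t=\one+\epsilon L_0Y$, where $\|Y-\one\|_{\rm op}\le C|\epsilon|K$. Then
\[
S_t\tau S_t^*=\tau+\epsilon\bigl[L_0(\rho+E)+(\rho+E)^*L_0^*\bigr],\qquad E=Y\tau-\rho+\tfrac\epsilon2Y\tau Y^*L_0^*,
\]
and $\|E\|_2\le n^{-c}$. Let $yw$ be the density of the operator in square brackets, and let $d=\int yw$. With $L_1=L-L_0$,
\[
yw=sw+2\operatorname{Re}p_{LE}-2\operatorname{Re}p_{L_1(\rho+E)} .
\]
By \eqref{eq.cs}, $\|p_{LE}/w\|\le K\|E\|_2$. The entries of $L_1L_1^*$ are bounded by $K^2e^{-a(j+k)/2}$ and vanish unless $j,k\ge N_-$. So the supremum of $p_{L_1L_1^*}$ and its integral against $1+f_0^2$ are smaller than any power of $n$. Using \eqref{eq.cs} again, the function $\tilde y=(y-s)1_\cB$ satisfies
\begin{equation}\label{eq.y}
\|\tilde y\|\le n^{-c},\qquad\int_{\cB^c}|y|\,w\le n^{-8},\qquad\int f_0\,y\,w=\ip{f_0}s+o(1)=V+o(1).
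\end{equation}
In particular $d=o(1)$. Since $Z(\tau_t)=(Z(\tau)+t\int f_0yw)/(1+\epsilon d)$, we obtain \eqref{eq.Z}.

\emph{Step 3: the likelihood.} We have the exact formula
\begin{equation}\label{eq.exact}
\ell(\tau_t)-\ell(\tau)=\sum\log(1+\epsilon y_i/q_i)-n\log(1+\epsilon d).
\end{equation}
The function $\tilde y$ belongs to $\mathcal V$. By \eqref{eq.y} and Lemma \ref{lem.event}(d), (e), we get $\sum\tilde y_i^2\le n^{1-c}$ and
\[
\epsilon\Bigl(\sum y_i-nd\Bigr)=tW+o(1),\qquad\epsilon^2\sum y_i^2=t^2V+o(1),\qquad\max_i|\epsilon y_i|\le n^{-c}.
\]
As $q_i\ge K^{-3}$, also $\max|\epsilon y_i/q_i|=o(1)$. This proves the assertion on $q_i(\tau_t)/q_i(\tau)$. The identity
\[
1-1/q_i=g_{\tau,i}-\tfrac14g_{\tau,i}^2(1+1/q_i)
\]
and Lemma \ref{lem.event}(c) show that $\sum(1-1/q_i)^2$ and $\sum|1-1/q_i-g_{\tau,i}|$ are at most $n^{o(1)}$. Therefore $\epsilon^2\sum y_i^2/q_i^2=t^2V+o(1)$. By Cauchy--Schwarz for the terms with $\tilde y$, and Lemma \ref{lem.event}(c) again,
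\[
\sum y_i(1-1/q_i)=\sum s_ig_{\tau,i}+o(\sqrt n)=n\int sg_\tau w+o(\sqrt n).
\]
On $\cB$ we have $p_\tau-w-g_\tau w=(p_\tau-w)^2/(p_\tau+w)$, so $\int|p_\tau-w-g_\tau w|\le Ch^2+Cn^{-19}$. By \eqref{eq.nobias}, the last display therefore equals $\sqrt n\,(Z(\tau)+o(1))$. Expanding \eqref{eq.exact} to second order and inserting these estimates gives \eqref{eq.lan}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.main}]
For $\tau\in\cQ_N$ put $\tau^\circ=(1-K^{-1})\tau+K^{-1}\rho_n\in\cQ_N$. Suppose $\ell(\tau)\ge-2\Gamma$. By concavity, each of the numbers
\[
\log q_i(\tau^\circ)-(1-K^{-1})\log q_i(\tau)-K^{-1}\log q_i(\rho_n)
\]
is nonnegative. It is at least $\frac12\log K$ if $q_i(\tau)<K^{-2}$, because $q_i(\tau^\circ)\ge1/(2K)$. Summing, and using $\ell(\tau)\le\Gamma=o(K)$, we find
\begin{equation}\label{eq.mix}
\tau^\circ\in\cG_2,\qquad\ell(\tau^\circ)\ge\ell(\tau)-o(1),\qquad\ell(\tau^\circ)\ge\ell(\tau)+\tfrac13\log K\ \text{ if }\tau\notin\cG_2 .
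\end{equation}

(i) Since $\ell(\hat\rho)\ge\ell(\rho_n)\ge-1$, \eqref{eq.mix} forces $\hat\rho\in\cG_2$. Maximality and \eqref{eq.lan} give $t(W-Z(\hat\rho))\le\frac12t^2V+o(1)$. Taking $t$ small and of either sign, we get $Z(\hat\rho)=W+o(1)$.

(ii) We show that, uniformly for bounded $y$,
\begin{equation}\label{eq.profile}
\mathrm{LR}(\hat\theta+y/\sqrt n)=y^2/V+o(1).
\end{equation}
By \eqref{eq.Z} and continuity there is $t=y/V+o(1)$ with $\theta(\hat\rho_t)=\hat\theta+y/\sqrt n$. By \eqref{eq.lan} and (i), $\ell(\hat\rho_t)=\ell(\hat\rho)-y^2/(2V)+o(1)$. This gives the upper bound in \eqref{eq.profile}.

Conversely, let $\tau$ maximize $\ell$ subject to $\theta(\tau)=\hat\theta+y/\sqrt n$. By what we just proved, $\ell(\tau)\ge-2\Gamma$. Also $Z(\tau^\circ)=W+y+o(1)$. Applying \eqref{eq.lan} to $\tau^\circ$ with $t=-y/V$, and using \eqref{eq.mix},
\[
\ell(\hat\rho)\ge\ell((\tau^\circ)_t)\ge\ell(\tau)+y^2/(2V)-o(1).
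\]
This proves \eqref{eq.profile}. The choice $y=-Z(\hat\rho)$ gives $\mathrm{LR}(\theta(\rho))=W^2/V+o(1)$. The function $\mathrm{LR}$ is convex, because $\ell$ is concave and $\theta$ is affine, so the statement about the interval follows too.

(iii) We first show that the posterior mass of $\cG_2$ tends to one. The set $(1-\frac1n)\rho_n+\frac1n\cQ_N$ has relative volume at least $n^{-N^2}$ in $\cQ_N$, and $\ell\ge-3$ on it. So $\{\ell<-2\Gamma\}$ has posterior mass at most $n^{N^2}e^{3-2\Gamma}=o(1)$. The map $\tau\mapsto\tau^\circ$ is injective with Jacobian $(1-K^{-1})^{N^2-1}=1+o(1)$. By \eqref{eq.mix}, the set $\{\ell\ge-2\Gamma\}\setminus\cG_2$ therefore has mass $O(K^{-1/3})$.

Fix $t$, and restrict $S_t$ to the range of $\Pi_N$. The Jacobian of $\tau\mapsto\tau_t$ on $\cQ_N$ is
\[
|\det S_t|^{2N}\,(\Tr S_t\tau S_t^*)^{-N^2}=1+O(N^2K/\sqrt n).
\]
By \eqref{eq.lan} and a change of variables, with all sets intersected with $\cQ_N$,
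\[
\int_{\cG_3}e^{t(W-Z(\tau))}e^{\ell(\tau)}\,d\tau=(1+o(1))\,e^{t^2V/2}\int_{\{\tau_t:\,\tau\in\cG_3\}}e^{\ell(\tau)}\,d\tau .
\]
By Proposition \ref{prop.lan}, $\tau\in\cG_2$ implies $\tau_{-t}\in\cG_3$. So the domain on the right contains $\cG_2$ and has posterior mass $1-o(1)$. Hence, under the posterior conditioned on $\cG_3$, the moment generating function of $W-Z(\tau)$ tends to $e^{t^2V/2}$ for every $t$. This holds along any sequence of cutoffs in the stated range and of data sets in our events. It implies convergence to $N(0,V)$ in Kolmogorov distance. Since $Z(\hat\rho)=W+o(1)$, the proof is complete.
\end{proof}

\noindent{\bf Concluding Remarks.}
Some condition like (R1) is needed. At the vacuum, $\hat\rho_{00}\le1=\rho_{00}$, so there can be no nondegenerate normal limit. We have not determined the limit law at states of finite rank. Our results are pointwise in $\rho$, and for a nearly pure state the normal approximation may require very large samples.

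Condition (R2) excludes, for instance, mixtures of two states squeezed in different directions. It is what makes Lemma \ref{lem.smooth} hold for derivatives of every order. We do not know whether maximum likelihood can have a first order bias without it.

The cutoffs allowed here are large enough to make truncation negligible, but smaller than the powers of $n$ in the consistency theorem of \cite{GG}. The main obstacle to larger ones is the first term of \eqref{eq.split}, where the approximation error must beat the square root of the dimension. How fast $N$ may grow before efficiency is lost remains open.

\end{document}
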